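# Generic identifiability of planar sensor arrays for any number of snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen, Domanov and De Lathauwer proved that an L-shaped, frame-shaped or triangular-shaped array with $M$ sensors generically identifies $R\le M-3$ far-field sources when the signal matrix has full column rank. We remove the rank assumption and treat every non-collinear planar array, with sensors on or off a grid. For noiseless data, generic real directions and generic signals, $K$ snapshots identify $R$ sources if $R<KM/(K+1)$, $R<2Kc$ and $R\le M-2$, where $c$ is the smallest number of sensors lying off a line. For centro-symmetric arrays the last condition becomes $R\le M-3$. Uniform $2\times n$ arrays are the only exception and obey a separate formula. The snapshot conditions are necessary, apart from one equality case. The last condition is necessary for the three shapes above whenever $M\ge7$.**

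***Index Terms*—array processing, identifiability, planar array, centro-symmetry, harmonic retrieval, coupled decomposition.**

## I. Introduction

A basic question in array processing is how many sources a given array can separate. Tensor methods address it by exploiting shift-invariance [1]. Sørensen, Domanov and De Lathauwer [2] used coupled canonical polyadic decompositions to handle several shift-invariances at once. For L-shaped, frame-shaped and triangular-shaped arrays with $M$ sensors, they proved generic uniqueness for $R\le M-3$ sources, against the necessary condition $R\le M-1$ [2, Theorems III.3, IV.3, IV.5 and IV.7]. Their proof rests on [3] and needs a signal matrix of full column rank, and hence $K\ge R$ snapshots.

For sensors on a grid, the bound $M-3$ also follows from the generalized trisecant lemma [4], whose real version was studied in [5]. Less is known when $K<R$. Wax and Ziskind [6] obtained the almost sure bound $R<2KM/(2K+1)$ for one angle per source, assuming that any $M$ steering vectors are independent. Hochwald and Nehorai [7] gave necessary conditions for several parameters per source. With two angles, counting parameters gives $R\le KM/(K+1)$. For full rectangular grids, algebraic methods reach about $M/4$ sources from one snapshot [8], later improved to about $0.34M$ and extended to several snapshots [9].

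Centro-symmetric grid arrays are also related to Grassmann secant varieties of surfaces. The identifiability criterion of [10, Theorem 3.3] then requires $R<M/3$. For these arrays and $K=1$, the classification in [11] combined with [12] comes within one source of our bound. The defectivity of certain scrolls, which underlies our exceptional family, appears in [11], [13].

In this paper we prove global uniqueness below the parameter count, for every $K$ and arbitrary non-collinear sensor positions, subject to three further restrictions. One is a ceiling on $R$ that does not depend on $K$, one concerns arrays with most sensors on a line, and one concerns uniform $2\times n$ arrays. We also close the gap left in [2]. For $M\ge7$ and sufficiently many snapshots, the exact limit is $M-2$ for L-shaped and triangular-shaped arrays and $M-3$ for frame-shaped arrays. The results concern noiseless data and real directions. They do not provide an algorithm.

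The proofs use three known ideas: the contact locus argument of [4], [14], the specialization of one factor to coordinate subspaces [15], and toric degeneration [16]. Since off-grid arrays need not define algebraic surfaces, we prove the analytic versions that we need.

Section II describes the model, Section III states the identifiability conditions, Section IV applies them to specific arrays, and Section V concludes. The proofs are in the appendices.

*Notation:* Bold letters denote data vectors and matrices. Points of $\mathbb R^2$ and $\mathbb C^2$ are in plain type, and $\mathrm i=\sqrt{-1}$. We write $df$ for the row vector of partial derivatives of $f$, $\nabla^2f$ for its Hessian, and $e_j$ for the $j$th unit vector.

## II. Data model for planar arrays

Let $\mathcal P\subset\mathbb R^2$ be a set of $M$ sensor positions, not all on one line. For $R\ge1$ narrowband far-field sources, the data matrix is

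$$\mathbf X=\mathbf A\mathbf S^T=\sum_{r=1}^R\mathbf a(\omega_r)\mathbf s_r^T\in\mathbb C^{M\times K},\qquad \mathbf a(\omega)=\big(e^{\mathrm ip^T\omega}\big)_{p\in\mathcal P}.\tag{1}$$

Here $\omega_r=-k_c(\sin\phi_r\cos\theta_r,\ \sin\phi_r\sin\theta_r)$ is the spatial frequency of source $r$, and $k_c$ is the wavenumber. Two frequencies are *aliases* if their steering vectors are proportional. This means that their difference lies in a fixed discrete subgroup of $\mathbb R^2$.

*1) Definition of uniqueness:* Decomposition (1) is *unique* if every expression of $\mathbf X$ by at most $R$ such terms, with frequencies anywhere in $\mathbb R^2$, has the same terms up to order. It is *generically unique* if this holds for almost all $(\omega_1,\dots,\omega_R,\mathbf S)$. A null set of frequencies corresponds to a null set of angles.

Uniqueness is unaffected by invertible affine changes of $\mathcal P$. These change the frequencies linearly and rescale the steering vectors.

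*2) Geometric parameters:* Let $\ell$ be the largest number of collinear sensors, and put $c=M-\ell$. The array is *centro-symmetric* if $-\mathcal P$ is a translate of $\mathcal P$. It is a *ladder* if it is an affine image of $\{0,\dots,n-1\}\times\{0,1\}$ with $n\ge2$. We put $m=M-R$ and define $R_0$ and $\mu$ as follows.

| Array | $R_0$ | $\mu$ |
|---|---|---|
| not centro-symmetric | $M-2$ | $\min(m,2c)$ |
| centro-symmetric, not a ladder | $M-3$ | $\min(m,2c)$ |
| ladder | $M-2$ | $2\lfloor m/2\rfloor$ |

## III. Identifiability conditions

*1) Generic sufficient conditions:* We begin with the full column rank setting of [2].

**Theorem III.1.** *Let $R\le R_0$. For almost all $\omega_1,\dots,\omega_R\in\mathbb R^2$, every real $\omega$ with $\mathbf a(\omega)\in\operatorname{range}(\mathbf A)$ is an alias of some $\omega_r$. Consequently, for almost all frequencies, (1) is unique for every $\mathbf S$ of full column rank.*

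*Proof:* See Appendix B. ∎

The case $R=M-2$ uses the fact that competing frequencies are real. If complex frequencies are admitted, it fails for grid arrays unless the associated surface has minimal degree [5, Theorem 1.2].

The main result makes no assumption on the rank of $\mathbf S$.

**Theorem III.2.** *For every non-collinear planar array and every $K\ge1$, decomposition (1) is generically unique if*

$$R\le R_0\quad\text{and}\quad R<K\mu.\tag{2}$$

*Proof:* See Appendices C and D. ∎

For an array that is not a ladder, (2) reads

$$R\le R_K:=\min\left(R_0,\ \left\lceil\frac{KM}{K+1}\right\rceil-1,\ 2Kc-1\right).\tag{3}$$

*2) Necessary conditions:* The following ambiguities occur within any field of view, however small.

**Theorem III.3.** *Let $\Omega\subset\mathbb R^2$ be nonempty and open. Assume one of the following:*

- *(a) $R>K\mu$;*
- *(b) $R=2Kc$;*
- *(c) $R>R_0$, the array is not a ladder, and the sensors have $D$ distinct nonzero distances from some line through two sensors, where $2D\ge R_0+2$.*

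*Then, on a subset of $\Omega^R\times\mathbb C^{K\times R}$ of positive measure, $\mathbf X$ has a second decomposition with at most $R$ terms and all frequencies in $\Omega$.*

*Proof:* See Appendix E. ∎

For $R\le R_0$, these theorems decide generic uniqueness in every case except $R=K\mu<2Kc$.

## IV. Case studies

For the three arrays of [2] we use grid coordinates $(x,y)$, with a corner at the origin and sides ending at $(n,0)$ and $(0,n')$. Distances from the line through $(n,0)$ and $(0,1)$ are proportional to $h=|x+ny-n|$.

*1) L-shaped array:* Let the arms have $I_1=n+1\ge2$ and $I_2=n'+1\ge2$ sensors. Then $M=I_1+I_2-1$, $c=\min(I_1,I_2)-1$ and $R_0=M-2$. The values of $h$ include $1,\dots,n$ and $jn$ for $2\le j<n'$. Hence $D\ge M-3$, and Theorem III.3(c) applies when $M\ge6$.

*2) Frame-shaped array:* Let the sides have $I_1=n+1\ge3$ and $I_2=n'+1\ge3$ sensors. (A frame with a side of two sensors is a ladder, and we count it as such.) Then $M=2n+2n'$, $2c\ge M$ and $R_0=M-3$. The values of $h$ include $1,\dots,n$, the numbers $jn$ for $2\le j\le n'$, and $(n'-1)n+j$ for $1\le j<n$. Hence $D\ge2n+n'-2\ge M/2$, and Theorem III.3(c) applies.

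*3) Triangular-shaped array:* Let each side have $I=n+1\ge4$ sensors. Then $M=3n$, $2c\ge M$ and $R_0=M-2$. The values of $h$ include $1,\dots,n$, together with $jn$ and $j(n-1)$ for $2\le j<n$. These are distinct, so $D\ge M-4\ge M/2$, and Theorem III.3(c) applies.

**Corollary IV.1.** *For these arrays, with $M\ge6$ in the L-shaped case, (1) is generically unique when $R\le R_K$. It is not generically unique when $R>R_K$, except possibly when $R=KM/(K+1)$.*

The table lists values of (3). Its last row is the eight-element circular array of [2, Section IV-B], for which $c=6$ and $R_0=5$.

| Array | $M$ | Bound of [2], with $K\ge R$ | $K=1$ | $K=2$ | $K=4$ | $K=6$ |
|---|---|---|---|---|---|---|
| L-shaped, $I_1=I_2=5$ | 9 | 6 | 4 | 5 | 7 | 7 |
| triangular, $I=5$ | 12 | 9 | 5 | 7 | 9 | 10 |
| frame, $I_1=I_2=5$ | 16 | 13 | 7 | 10 | 12 | 13 |
| circular | 8 | 3 | 3 | 5 | 5 | 5 |

## V. Conclusion

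We have given a generic uniqueness condition for all non-collinear planar arrays and all numbers of snapshots. For the arrays of Corollary IV.1 it gives the exact number of identifiable sources when $K+1$ does not divide $M$, and is within one source otherwise. Two questions are not settled here. One is the equality case $R=K\mu<2Kc$. The other is the necessity of $R\le R_0$ for arrays that are not ladders and fail the distance condition in Theorem III.3(c).

## Appendix A. Auxiliary results

Let $V=V(\mathcal P)$ be the span of the entire functions $e^{\mathrm ip^Tz}$, $p\in\mathcal P$, where $z=(\xi,\eta)\in\mathbb C^2$. Put $W=V(-\mathcal P)$. On $\mathbb R^2$, the elements of $W$ are the conjugates of those of $V$.

Let $E$ be a finite-dimensional space of entire functions and let $A,B$ be finite sets. Then $E_{2A+B}$ consists of the $f\in E$ that vanish on $A\cup B$ and have $df=0$ on $A$. A point listed twice counts as double. We call $2A+B$ *independent on $E$* if these linear conditions are independent. The same notation is used in one variable. One double point is always independent on $V$, since $\mathcal P$ is not collinear.

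A property holds for *general* complex parameters if it holds outside the zero set of a nonzero entire function. It then holds on an open dense set of real parameters of full measure. A lower bound on the rank of a matrix with entire entries holds in general as soon as it holds once. By Cramer's rule, the same applies to rank conditions on the solution space of a system of independent equations.

We use four elementary facts.

**(G1)** A general point lowers the dimension of a nonzero space $E$ by one. If $\dim E\ge2$ and $z$ is general, some $f\in E_z$ has $df(z)\ne0$, because the ratio of two independent functions is not constant.

**(G2)** Suppose that $Y$ is independent on $E$, that $\dim E_Y=k\in\{1,2\}$, and that $f\mapsto df(y)$ is injective on $E_Y$ for each $y\in Y$. By the implicit function theorem, every $k$-dimensional subspace near $E_Y$ equals $E_{Y'}$ for some $Y'$ near $Y$. Hence any nonempty Zariski-open property of $k$-dimensional subspaces of $E$ holds for $E_Y$ with general $Y$.

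**(G3)** A nonzero sum of $n$ exponentials $e^{\mathrm ix\xi}$ with distinct real $x$ has at most $n-1$ zeros on the imaginary axis, counted with multiplicity (Rolle's theorem). Hence up to $n$ Hermite interpolation conditions at general points are independent.

**(G4)** Translation by $-\mathrm i\rho u$, with $u\in\mathbb R^2$, multiplies the coefficient of $e^{\mathrm ip^Tz}$ by $e^{-\rho p^Tu}$. Suppose the numbers $p^Tu$ are distinct. An echelon basis shows that, as $\rho\to\infty$, the translates of any subspace of $V$ converge to $V(\mathcal P')$ for some $\mathcal P'\subset\mathcal P$. In one variable, sending a prescribed zero to the two ends of the imaginary axis removes the largest or the smallest exponent.

For nonzero spaces, write $E\sim E'$ if $E'=\lambda E$ for a meromorphic function $\lambda$.

**Lemma A.1.**

- *(a) The relation $\sim$ is preserved under limits of subspaces of fixed finite-dimensional spaces.*
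- *(b) If $V(\mathcal P)\sim V(\mathcal Q)$, then $\mathcal Q$ is a translate of $\mathcal P$. The same holds in one variable.*
- *(c) If $\dim E=\dim E'\ge3$ and $E_z\sim E'_z$ for all $z$ in a real disc, then $E\sim E'$.*

*Proof:* (a) The relation says that $gE=fE'$ for some $f\in E$ and $g\in E'$ of unit norm. Compactness gives the claim.

For the other parts, note that a meromorphic function that multiplies a nonzero finite-dimensional space into itself is constant, since the multiplication has an eigenvector.

(b) Both spaces are closed under differentiation. Hence each $\partial_j\lambda/\lambda$ multiplies $V(\mathcal P)$ into itself and is constant. Thus $\lambda$ is an exponential, and the claim follows from the independence of exponentials.

(c) Choose $z,w$ in the disc with $z+w$ independent on both spaces, and write $E'_z=\lambda_zE_z$. Some element of $E_z$ is nonzero at $w$, so $\lambda_z$ is holomorphic at $w$. Therefore $\lambda_zE_{z+w}=E'_{z+w}$, and likewise for $\lambda_w$. It follows that $\lambda_z/\lambda_w$ is constant, and $E'=E'_z+E'_w=\lambda_zE$. ∎

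**Lemma A.2.** *Let $\mathcal B\subset\mathbb R^a\times\mathbb R^b$ be a relatively open subset of a real-analytic set. If its projection to $\mathbb R^a$ has positive measure, then $\mathcal B$ contains the graph of an analytic map on a nonempty open set.*

*Proof:* The set $\mathcal B$ is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them. It has a local section there. ∎

## Appendix B. Proof of Theorem III.1

Suppose that the first assertion fails for some $R\le M-2$, and take $R$ minimal. Then $R\ge2$. Write $Z=(\omega_1,\dots,\omega_R)$. By minimality and Lemma A.2, there are analytic functions on a product of real discs such that

$$\mathbf a(\omega'(Z))=\sum_r\gamma_r(Z)\,\mathbf a(\omega_r),\qquad \omega'(Z)\in\mathbb R^2,\quad \gamma_r(Z)\ne0.$$

By (G1), we may shrink the discs so that $Z+\omega_r$ is independent on $V$ for every $r$. Differentiation with respect to $\omega_r$ gives

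$$\gamma_r\,df(\omega_r)=df(\omega')L_r\qquad(f\in V_Z),$$

where $L_r=\partial\omega'/\partial\omega_r$ is a **real** $2\times2$ matrix. The left side ranges over all row vectors, so $L_r$ is invertible. Hence

$$df(\omega_2)=(\gamma_1/\gamma_2)\,df(\omega_1)L_1^{-1}L_2\qquad(f\in V_Z).\tag{4}$$

Fix $Z'=Z\setminus\{\omega_2\}$ and let $z=\omega_2$ vary in its disc. The space $V_{Z'+\omega_1}$ has dimension $m-1$. If it contained independent functions $f,g$, then (4) applied to $f(z)g-g(z)f$ would give $f\,dg-g\,df=0$ on the disc. This is impossible, so $m=2$.

Choose a basis $f_0,f_1,f_2$ of $V_{Z'}$ with $df_0(\omega_1)=0$ and $df_j(\omega_1)=e_j^T$ for $j=1,2$. The function $f_0$ does not vanish on the disc. Put $u_j=f_j/f_0$ and apply (4) to $f_j-u_j(z)f_0$. This shows that the Jacobian of $(u_1,u_2)$ is a nonzero scalar times an invertible real matrix. On the disc we therefore have

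$$d\bar u_j=\kappa\,du_j\qquad(j=1,2)$$

for one smooth function $\kappa$. Exterior differentiation gives $d\kappa\wedge du_1=d\kappa\wedge du_2=0$, so $\kappa$ is constant. Thus $1,\bar u_1,\bar u_2$ span the same space as $1,u_1,u_2$. By analytic continuation, $W_{Z'}\sim V_{Z'}$.

This holds for all $Z'$ in a product of discs. Removing the points one at a time by Lemma A.1(c) gives $W\sim V$, so the array is centro-symmetric by Lemma A.1(b). We have shown that failure with $R\le M-2$ requires centro-symmetry and $R=M-2$.

It remains to exclude failure for a ladder with $R=2n-2$. Put $v=e^{\mathrm i\xi}$ and $w=e^{\mathrm i\eta}$. For general $Z$, the space $V_Z$ has a basis $\alpha_j(v)+w\beta_j(v)$, $j=1,2$, with polynomials of degree less than $n$. The polynomial $\Delta=\alpha_1\beta_2-\alpha_2\beta_1$ has degree at most $R$ and vanishes at the distinct values $v_1,\dots,v_R$. Moreover, $\Delta'(v_r)$ is the Jacobian determinant of the basis at $(v_r,w_r)$, which is nonzero by (G1). Every common zero of $V_Z$ therefore has $v=v_r$ for some $r$. Since $(\beta_1(v_r),\beta_2(v_r))\ne0$, it also has $w=w_r$. This proves the first assertion.

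Finally, $\mathbf A$ has full column rank for almost all frequencies by (G1). If $\mathbf S$ also has full column rank, every competing steering matrix has rank $R$ and the same range as $\mathbf A$. Uniqueness follows. ∎

## Appendix C. Interpolation with double points

Part (i) of the next lemma is, for grid arrays, a case of Terracini's classification of defective surfaces (see [4]).

**Lemma C.1.** *Let $A=\{a_1,\dots,a_t\}$ be general, with $t\ge1$.*

- *(i) If $c\ge t$, and either $t=1$ or $M\ge3t+1$, then $2A$ is independent on $V$.*
- *(ii) If $c\ge t+1$ and $M\ge4t+1$, then some $f\in V_{2A}$ has a nonsingular Hessian at $a_1$.*
- *(iii) If $c\ge t+1$, $M\ge6t+1$, and $\mathcal P$ is not contained in two parallel lines, then $a_1$ is an isolated common zero of $V_{2A}$ in $\mathbb C^2$.*

*Proof:* Wherever (i) holds, the three conclusions are open conditions on the points and on the function space, and one example proves them for general points. For (iii), let $J$ be the local ideal generated by the functions and $\mathfrak m$ the maximal ideal. The zero is isolated exactly when $J+\mathfrak m^k$ has codimension less than $k$ for some $k$. This is a lower bound on the rank of a matrix of Taylor coefficients.

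*1) Many collinear sensors:* Assume $\ell\ge2t$ in (i), or $\ell\ge2t+1$ in (ii) and (iii). Place $\ell$ sensors on $y=0$, and split $V=V'\oplus V''$ according to the sensors on and off that line. The elements of $V'$ depend only on $\xi$, and $\partial_\eta$ is invertible on the $c$-dimensional space $V''$.

By (G3), we can prescribe $f$ and $f_\xi$ on $A$ by adjusting the $V'$ component. The remaining conditions say that $h=f_\eta\in V''$ vanishes on $A$. They are independent since $c\ge t$, which proves (i).

In (ii) and (iii) we can also prescribe $f_{\xi\xi}(a_1)$. The available Hessians at $a_1$ are therefore

$$\begin{bmatrix}*&h_\xi(a_1)\\h_\xi(a_1)&h_\eta(a_1)\end{bmatrix},\qquad h\in V''_A,$$

with $*$ arbitrary. By (G1), some $h$ has $dh(a_1)\ne0$, which gives (ii).

In (iii), the sensors off the line have at least two different ordinates. Hence $h(a_1)$ and $h_\eta(a_1)$ are independent functionals on $V''$. Since $c\ge t+1$, they stay independent after imposing $t-1$ general zeros, so some $h\in V''_A$ has $h_\eta(a_1)\ne0$. The corresponding quadratic part and the quadratic part $\xi^2$ have no common nonzero root. This gives (iii).

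*2) The case $t=1$:* Translate so that $a_1=0$. Part (i) is clear. In (ii), step 1 leaves only $\ell=2$. Five points with no three collinear impose independent conditions on quadratic polynomials, so the available Hessians form a space of dimension at least two. Such a space of symmetric $2\times2$ matrices contains a nonsingular matrix.

For (iii), a point $z$ is a common zero of $V_{2A}$ exactly when $p\mapsto e^{\mathrm ip^Tz}$ agrees on $\mathcal P$ with an affine function. Suppose that nonzero points $z_n$ of this kind tend to $0$, with $z_n/\|z_n\|\to\tau$. Put $q(p)=\tau^Tp$. Taylor expansion shows that $q^2$ is affine on $\mathcal P$.

If $1,q,q^2$ were dependent on $\mathcal P$, then $q$ would take at most two values, and $\mathcal P$ would lie on two parallel lines. So these functions form a basis of the affine functions on $\mathcal P$. In particular $q$ separates the sensors, and $1,q,\dots,q^4$ are independent.

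Write $\mathrm ip^Tz_n=\gamma_n+\alpha_nq+\beta_nq^2$ on $\mathcal P$, where $0\ne(\alpha_n,\beta_n)\to0$. The coefficients of $e^{\alpha_nq+\beta_nq^2}=\sum_jh_jq^j$ satisfy

$$(j+1)h_{j+1}=\alpha_nh_j+2\beta_nh_{j-1}.$$

The series is not a polynomial, so $(h_3,h_4)\ne0$. The recurrence also shows that the terms with $j\ge5$ sum to $o(|h_3|+|h_4|)$ on $\mathcal P$. Dividing by $|h_3|+|h_4|$ and passing to a limit, we find a nonzero combination of $q^3$ and $q^4$ that is affine on $\mathcal P$. This is a contradiction.

*3) Induction:* Let $t\ge2$ and suppose that step 1 does not apply. Send $a_t$ to infinity as in (G4). Then $V_{2a_t}$ tends to $V(\mathcal P')$ with $|\mathcal P'|=M-3$. By openness, it suffices to check the hypotheses for $\mathcal P'$ and $t-1$.

The lower bounds on the number of sensors are inherited, and at least $M-3-\ell$ points of $\mathcal P'$ lie off any line. In (i) we have $\ell\le2t-1$, so this number is at least $t-1$. In (ii) and (iii) we have $\ell\le2t$, so it is at least $2t-2\ge t$. In (iii) we also have $M-3\ge6t-2>2\ell$, so $\mathcal P'$ does not lie on two lines. ∎

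The next lemma handles odd $m$. For a two-dimensional space $P$ with basis $f_1,f_2$, put $\delta(P)=f_1\,df_2-f_2\,df_1$. This is defined up to a constant factor.

**Lemma C.2.** *Suppose that $\mathcal P$ is not a ladder, $m=2t+1\ge3$, $c\ge t+1$ and $R\ge4t$. Let $A,B,C$ be general sets of sizes $t$, $t$ and $R-2t-1$. Then*

$$P=V_{2A+B+C},\qquad Q=W_{A+2B+C}$$

*have dimension two, and $\delta(P)\wedge\delta(Q)\not\equiv0$.*

*Proof:* We have $M\ge6t+1\ge3(t+1)+1$, so Lemma C.1(i) applies to $t+1$ points. Together with (G1), it gives the dimensions. It also shows that a basis $f_1,f_2$ of $P$ provides local coordinates at each point of $B\cup C$, and that a basis $g_1,g_2$ of $Q$ does so at each point of $A\cup C$. Suppose that the wedge vanishes identically for all general $A,B,C$.

*1) The array does not lie on two parallel lines:* By Lemma C.1(iii), $a_1\in A$ is an isolated zero of $V_{2A}$. It is then an isolated zero of some two-dimensional subspace: take a nonzero element, and a second element that vanishes on none of the finitely many branches of its zero set at $a_1$. By (G2), $a_1$ is an isolated zero of $P$.

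In the coordinates $(g_1,g_2)$ at $a_1$, the vanishing wedge says that $f_1/f_2$ is constant along lines through the origin. It therefore equals the ratio of the lowest homogeneous parts of $f_1$ and $f_2$. Thus $f_1/f_2=\psi(g_1/g_2)$ for a rational function $\psi$, and this identity extends to $\mathbb C^2$. The same argument at a point of $B$ makes $g_1/g_2$ a rational function of $f_1/f_2$. Hence $\psi$ has degree one.

After a change of basis, $f_1g_2=f_2g_1$. Near $a_1$ this gives $f_j=\lambda g_j$ with $\lambda$ holomorphic. Since $df_j(a_1)=0$, we have $\lambda(a_1)=0$. So $P$ vanishes on the curve $\lambda=0$ through $a_1$, a contradiction.

*2) The array lies on two parallel lines:* Write $\mathcal P=(\mathcal X_0\times\{0\})\cup(\mathcal X_1\times\{1\})$, with $|\mathcal X_j|=t+1+k_j$ and $k_0\ge k_1\ge0$. With $w=e^{\mathrm i\eta}$,

$$V=V^0\oplus wV^1,\qquad wW=W^0\oplus wW^1.$$

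Here $V^0,V^1,W^0,W^1$ are spaces of exponential sums in $\xi$, with exponent sets $\mathcal X_0,\mathcal X_1,-\mathcal X_1,-\mathcal X_0$. Replacing $Q$ by $wQ$ does not affect the vanishing of the wedge. The function $f_0+wf_1$ has a double zero at $(\xi,w)$ exactly when

$$f_0(\xi)=f_1(\xi)=0,\qquad f_0'(\xi)+wf_1'(\xi)=0.$$

The set $A\cup B\cup C$ has $k_0+k_1$ points. Partition it into sets $Y_j$ of sizes $k_j$. Fix general $\xi$-coordinates, and let $w\to0$ on $Y_0$ and $w\to\infty$ on $Y_1$ through general values. Along a subsequence, $P$ and $wQ$ tend to two-dimensional spaces

$$P^*\subset V^0_{A+Y_0}\oplus wV^1_{A+Y_1},\qquad Q^*\subset W^0_{B+Y_0}\oplus wW^1_{B+Y_1},$$

whose wedge still vanishes. The subscripts now refer to $\xi$-coordinates. By (G3), both summands for $P^*$ are one-dimensional, so $P^*=\operatorname{span}(f_0,wf_1)$.

If $k_0>k_1$, then $W^0_{B+Y_0}=0$. The ratio of a basis of $Q^*$ is then a nonconstant function of $\xi$ alone, whereas $wf_1/f_0$ depends on $\eta$. This contradicts the vanishing of the wedge.

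Hence $k_0=k_1=k$, and $2k=R-1$ gives $k\ge2t$. Choose $Y_0\supset A\cup B$. Now $Q^*=\operatorname{span}(g_0,wg_1)$, and the vanishing wedge says that $f_1/f_0$ is a constant multiple of $g_1/g_0$. That is,

$$V^1_{A+Y_1}=(f_0/g_0)\,W^1_{B+Y_1}.$$

The factor $f_0/g_0$ does not depend on $Y_1$. Summing over the $k$-subsets $Y_1$ of $k+1$ general points gives $V^1_A\sim W^1_B$ for general $A,B$.

Send the points of $A$ and $B$, one at a time, to either end of the imaginary axis. By (G4) and Lemma A.1(a),(b), any $k+1$ consecutive elements of $\mathcal X_1$ are a translate of any $k+1$ consecutive elements of $-\mathcal X_0$. Since $k,t\ge1$, all gaps in both rows are equal. The rows also have equal size, so $\mathcal P$ is a ladder, a contradiction. ∎

## Appendix D. Proof of Theorem III.2

Let $\Phi$ be the real-analytic map that sends $\vartheta=(\omega_1,\dots,\omega_R,\mathbf S)$ to $\mathbf X$. View $F\in V^K\oplus W^K$ as a map $\mathbb C^2\to\mathbb C^{2K}$, with Jacobian $dF$. For $z_r\in\mathbb C^2$ and $\sigma_r\in\mathbb C^{2K}$, let $N$ be the space of those $F$ that satisfy

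$$F(z_r)=0,\qquad\sigma_r^TdF(z_r)=0\qquad(r=1,\dots,R).\tag{5}$$

The real-linear maps $\mathbb C^{M\times K}\to\mathbb C$ correspond bijectively to the elements $F$, through $\mathbf a(\omega)\mathbf s^T\mapsto(\mathbf s^T,\bar{\mathbf s}^T)F(\omega)$. Consider the *physical* values $z_r=\omega_r$ and $\sigma_r=(\mathbf s_r,\bar{\mathbf s}_r)$. There $N$ is the annihilator of the range of $d\Phi$, and equations (5) are independent exactly when $d\Phi$ is injective.

Linearizing (5) in $(z_r,\sigma_r)$ gives

$$dF(z_r)\dot z=0,\qquad\dot\sigma^TdF(z_r)+\dot z^T\nabla^2(\sigma_r^TF)(z_r)=0\qquad\text{for all }F\in N.\tag{6}$$

The pair $(\dot z,\dot\sigma)=(0,\sigma_r)$ is always a solution. The following criterion adapts the contact locus argument of [14].

**Lemma D.1.** *Let $R\le R_0$. Suppose that, for some complex $(z_r,\sigma_r)_{r=1}^R$, equations (5) are independent and one of the following holds for $r=1$:*

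- *(α) the first equation of (6) forces $\dot z=0$;*
- *(β) the solutions of (6) are the multiples of $(0,\sigma_1)$.*

*Then (1) is generically unique.*

*Proof:* The hypotheses are maximal rank conditions. They therefore hold for general complex parameters and, by symmetry, for every $r$. The physical values form a real form of the complex parameter space, so a nonzero entire function does not vanish identically on them. Hence there is an open dense set $\mathcal G$ of physical parameters, of full measure, on which $d\Phi$ is injective and (6) forces $\dot z=0$ for every $r$. On $\mathcal G$, the matrix $\mathbf A$ has full column rank and every $\mathbf s_r$ is nonzero. A second decomposition must therefore use a frequency that is not an alias of any $\omega_r$.

Suppose that uniqueness fails on a set of positive measure, and pad shorter decompositions with zero terms. Lemma A.2 gives an open set $U\subset\mathcal G$ and an analytic map $\vartheta'=\Psi(\vartheta)$ on $U$ such that $\Phi\circ\Psi=\Phi$ and $\omega'_1$ is not an alias of any $\omega_r$. The identity

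$$d\Phi(\vartheta)=d\Phi(\vartheta')\,d\Psi(\vartheta)$$

shows that $d\Psi$ is invertible and that $N(\vartheta')=N(\vartheta)$. After shrinking $U$, we may assume $\Psi(U)\subset\mathcal G$.

Fix $\vartheta\in U$ and replace each $\mathbf s_r$ by $\rho_r\mathbf s_r$, with real $\rho_r$ near $1$. This does not change $N$. The competing parameters $\vartheta'(\rho)$ thus satisfy (5) for all $F$ in one fixed space, so their derivatives satisfy (6). It follows that the competing steering matrix $\mathbf A'$ does not depend on $\rho$.

Differentiating $\sum_r\rho_r\mathbf a(\omega_r)\mathbf s_r^T=\mathbf A'\mathbf S'(\rho)^T$ gives $\mathbf a(\omega_r)\in\operatorname{range}(\mathbf A')$ for all $r$. The ranges of $\mathbf A$ and $\mathbf A'$ are therefore equal. So $\mathbf a(\omega'_1)\in\operatorname{range}(\mathbf A)$ throughout $U$, contrary to Theorem III.1. ∎

*Proof of Theorem III.2:* Put $t=\lfloor R/(2K)\rfloor$. Condition (2) gives $\mu\ge2t+1$. Since $\mu\le\min(m,2c)$ for every array, we have $m\ge2t+1$ and $c\ge t+1$. Let $Z=\{z_1,\dots,z_R\}$ be general. We choose the $\sigma_r$ in three cases. They are exhaustive, because $K=1$ and $R=2t+1$ imply $m\ge2t+2$.

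*Case 1: $m\ge2t+2$, and either $K\ge2$ or $R$ is odd.* Here $R\ge2t+1$, so $M\ge4t+3$, and Lemma C.1(i) applies to at most $t+1$ points. Since $R+1\le2K(t+1)$, we can cover $Z$ by subsets $A_1,\dots,A_{2K}$ of size at most $t+1$, with $z_1$ in exactly $A_1$ and $A_2$ and every other point in exactly one set. Put $\sigma_1=e_1$, and put $\sigma_r=e_j$ if $r>1$ and $z_r\in A_j$.

Equations (5), together with the two extra equations $dF_2(z_1)=0$, say that each component $F_j$ vanishes on $Z+A_j$. Since $R+2|A_j|\le M$, all these equations are independent by Lemma C.1(i) and (G1). Hence (5) is independent, and $dF_2(z_1)$ takes every value as $F$ ranges over $N$. Condition (α) follows.

*Case 2: $K\ge2$ and $m=2t+1$.* We have $t\ge1$ because $m\ge2$, and $R\ge4t\ge m$. The array is not a ladder, since $\mu=m$ is odd. Thus Lemma C.2 applies.

Split any $m$-subset of $Z$ as $A\cup B\cup\{z\}$, with $|A|=|B|=t$. On the $2m$-dimensional space of pairs $(f,g)\in V_Z\oplus W_Z$, impose the $2m$ equations

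$$df=0\ \text{on }A,\qquad dg=0\ \text{on }B,\qquad df(z)+dg(z)=0.\tag{7}$$

The first two groups restrict $f$ and $g$ to the one-dimensional spaces $P_z$ and $Q_z$. These have generators with differentials $\delta(P)(z)$ and $\delta(Q)(z)$ at $z$, which are independent by Lemma C.2. So (7) has only the zero solution, and its equations are independent.

Since $R+1\le Km$, we can cover $Z$ by subsets $G_1,\dots,G_K$ of size at most $m$, with $z_1$ in exactly $G_1$ and $G_2$ and every other point in exactly one set. Extend each $G_k$ to an $m$-subset of $Z$, and impose on $(F_k,F_{K+k})$ those equations of (7) that belong to points of $G_k$. The equations at a point $z_r$ have the form $\sigma^TdF(z_r)=0$. This defines $\sigma_r$, where we use $G_1$ for $z_1$. Then (5) is independent, and it stays independent when the two equations from $z_1\in G_2$ are added. As in Case 1, condition (α) follows.

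*Case 3: $K=1$ and $R=2t$.* Here $t\ge1$ and $M\ge4t+1$. Split $Z=A\cup B$, with $|A|=|B|=t$ and $z_1\in A$. Put $\sigma_r=e_1$ on $A$ and $\sigma_r=e_2$ on $B$. By Lemma C.1(i) and (G1), equations (5) are independent, and

$$N=V_{2A+B}\oplus W_{A+2B}.$$

Extend $B$ to a general set $B'$ of $M-3t-1$ points. Then $V_{2A+B'}$ is spanned by one function $f$, which has $df\ne0$ on $B'$ by (G1). By (G2) and Lemma C.1(ii), the Hessian of $f$ at $z_1$ is nonsingular. Also, $W_{(A\setminus\{z_1\})+2B}$ has dimension at least two, so (G1) provides $g\in W_{A+2B}$ with $dg(z_1)\ne0$.

In the second equation of (6), the choice $F=(f,0)$ gives $\dot z=0$. The choice $F=(0,g)$ shows that the second entry of $\dot\sigma$ is zero. This is condition (β).

In each case Lemma D.1 completes the proof. ∎

## Appendix E. Proof of Theorem III.3

*(a)* It suffices to show that $d\Phi$ is not injective at general parameters. The constant rank theorem then gives a curve of different decompositions through almost every parameter point.

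If $R>Km$, the number $2R(K+1)$ of real parameters exceeds $2KM$. If $R>2Kc$, place $\ell$ sensors on $y=0$ and write $\omega_r=(\xi_r,\eta_r)$. The $R$ derivatives $\partial\mathbf X/\partial\eta_r$ are supported on $c$ rows, so they are dependent over $\mathbb R$.

The remaining case is a ladder with $m=2t+1\ge1$ and $R>2Kt$. Center the ladder, so that $V=W$. Its first $n-t$ rungs contain $R+1$ sensors, and so support a nonzero exponential sum $h$ that vanishes on $Z$. For general $Z$, the space

$$H=\operatorname{span}\{e^{\mathrm ij\xi}h:0\le j\le t\}$$

has codimension $t$ in $V_Z$. Choose $\tau_r\ne0$ with $dh(z_r)\tau_r=0$. The $R$ functionals $F\mapsto\sigma_r^TdF(z_r)\tau_r$ on $V_Z^{2K}$ vanish on $H^{2K}$, which has codimension $2Kt<R$. Hence equations (5) are dependent.

*(b)* Again place $\ell$ sensors on $y=0$. With $\mathbf S$ and the $\xi_r$ fixed, only $c$ rows of $\mathbf X$ depend on $\eta=(\eta_1,\dots,\eta_R)$. They define a map

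$$\Theta:\mathbb R^R\to\mathbb C^{c\times K}\cong\mathbb R^R.$$

Its Jacobian determinant is a nonzero analytic function of all the parameters. Indeed, its columns $\partial_\eta\mathbf a(\omega_r)\mathbf s_r^T$ can be chosen independently of each other from a set that spans the target over $\mathbb R$.

Take pairwise nonaliased $\omega_r^0\in\Omega$ and a sensor $p=(x,y)$ with $y\ne0$. Let the first entry of $\mathbf s_r$ be $e^{-\mathrm ip^T\omega_r^0}$. One real coordinate of $\Theta$ is then $\sum_r\cos(y(\eta_r-\eta_r^0))$, which has a strict local maximum at $\eta^0$. On a small ball around $\eta^0$, the Brouwer degree of $\Theta$ at $\Theta(\eta^0)$ is therefore defined. It is zero, because arbitrarily close values are not attained.

The degree remains zero under small changes of all the parameters. Whenever the Jacobian determinant at the true $\eta$ is nonzero, there must then be a second preimage in the ball. This happens on a nonempty open set of parameters.

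*(c)* It suffices to treat $R=R_0+1$, since further terms can be added to both decompositions.

We first construct $f\in V$ with $2D$ nonaliased zeros in $\Omega$ that are nondegenerate for the map $f:\mathbb R^2\to\mathbb C$. As $V$ is translation invariant, we may assume $0\in\Omega$. Place the two given sensors at $(\pm1,0)$, and let $y_1,\dots,y_D$ be the nonzero distances from their line.

For $g\in V$, the functions $\operatorname{Re}g(0,\eta)$ fill the real span of $1$, $\cos y_j\eta$ and $\sin y_j\eta$. This is the solution space of a linear differential equation of order $2D+1$. On a sufficiently short interval, a nonzero solution has at most $2D$ zeros, counted with multiplicity. We can therefore choose $g$ so that $\operatorname{Re}g(0,\eta)$ has $2D$ simple zeros close to $0$. The real zeros of $f=\sin\xi+\mathrm i\varepsilon g$ solve

$$\sin\xi-\varepsilon\operatorname{Im}g=0,\qquad\operatorname{Re}g=0.$$

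For small $\varepsilon\ne0$, the implicit function theorem gives the required zeros.

Let $\omega_1(f),\dots,\omega_{R_0+2}(f)$ be such zeros, continued as $f$ varies in a small open subset of $V$. If the first $k$ steering vectors are independent, the map $f\mapsto(\omega_1,\dots,\omega_k)$ is a submersion, because a perturbation of $f$ can take arbitrary values at those points. For $k\le R_0$, Theorem III.1 then lets us shrink the open set so that the first $k+1$ steering vectors are independent. By induction, $(\omega_1,\dots,\omega_{R_0+1})$ covers an open subset of $\Omega^R$ on which $\mathbf A$ has full column rank.

If the array is not centro-symmetric, the $M-1$ columns of $\mathbf A$ span the annihilator of $f$. If it is centro-symmetric, center it so that the conjugate $\bar f$ belongs to $V$. The functions $f$ and $\bar f$ are independent, since $f$ has a nondegenerate zero. The $M-2$ columns of $\mathbf A$ then span their common annihilator.

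In both cases $\mathbf a(\omega_{R_0+2})\in\operatorname{range}(\mathbf A)$. Exchanging this vector for a suitable column of $\mathbf A$ gives a second decomposition whenever all $\mathbf s_r$ are nonzero. ∎
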